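# A Short Convergence Proof for the Aggregate Homotopy Method for Multi-objective Max-min Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—He, Dong, Tan and Liu showed that, from almost every interior starting point, their aggregate homotopy has a smooth path whose limit points solve the KKT system of a max-min scalarization. We give a short proof of this theorem. Solving the homotopy equation for its initial data turns the path into a level set, and one inner product bounds all the multipliers. We assume $C^3$ data, convex constraints, and a nonempty bounded strictly feasible set. Linear independence of the active gradients, the normal cone condition and convexity of the objectives are not used.**

***Index Terms*—multi-objective optimization, homotopy method, aggregate function, Sard's theorem**

## I. Introduction

Homotopy methods that converge from almost every starting point go back to Kellogg, Li and Yorke [1] and to Chow, Mallet-Paret and Yorke [2]. The combined homotopy interior point method applied this idea to convex programs [3] and to convex multi-objective programs [4]. Yu, Feng and Zhang [5] coupled it with aggregate (log-sum-exp) smoothing. He, Dong, Tan and Liu [6] then used the smoothed method for the problem

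$$(MOP)\qquad \min\ (f_1(x),\dots,f_p(x))\quad\text{s.t.}\quad g_j(x)\le0,\ \ j=1,\dots,m,$$

where $x\in\mathbb R^n$. Put

$$F(x,\lambda)=\max_i\lambda_if_i(x),\qquad G(x)=\max_jg_j(x),$$

$$\Omega=\{x:G(x)\le0\},\qquad \Omega^0=\{x:G(x)<0\}.$$

Let $e=(1,\dots,1)^T\in\mathbb R^p$, $\Lambda^+=\{\lambda\ge0:e^T\lambda=1\}$ and $\Lambda^{++}=\{\lambda>0:e^T\lambda=1\}$. The symbol $\circ$ denotes the componentwise product. The scalarization studied in [6] is

$$\min\ F(x,\lambda)\quad\text{s.t.}\quad G(x)\le0,\ \ \lambda\in\Lambda^+.\tag{1.1}$$

The main result of [6], Theorem 3.1 there, says that the homotopy path exists and leads to KKT points of (1.1). Its proof uses the parametric Sard theorem and two block Jacobians. It then excludes unbounded multipliers case by case. For one multiplier it quotes lemmas on the regularity and the normal cones of the smoothed boundary, and for the others it refers to a thesis. We know of no other proof of this theorem. Related homotopies are studied in [7, 8]. The recent paper [8], which allows nonconvex constraints, also uses the parametric Sard theorem, a block Jacobian, linear independence and a cone condition.

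Our proof has two steps.

1. The homotopy equation can be written as $\Psi(v,t)=\Psi(v^0,1)$, where $\Psi$ does not depend on the starting point $v^0$. The ordinary Sard theorem then gives the path, and no Jacobian has to be computed.
2. Pairing the stationarity equations with the displacement from the starting point bounds all the multipliers, uniformly for $0<t\le1$.

Both devices are classical. Following a regular level set is the method of [1] and of Hirsch's proof of the no-retraction theorem (see [9]). Bounding multipliers by a strictly feasible point is the usual Slater argument (see, for example, [10], and [11] for related bounds in interior point methods). Our contribution is to show that these two devices suffice for the homotopy of [6].

Section II gives the assumptions and tools. Section III proves the theorem. Section IV shows that path tracing remains justified under the weaker assumptions.

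## II. Preliminaries

We assume throughout:

**(A1)** All $f_i$ and $g_j$ are $C^3$ on $\mathbb R^n$, and the $g_j$ are convex.

**(A2)** $\Omega^0$ is nonempty and bounded.

These are contained in hypotheses (H1) and (H2) of [6]. We do not use the linear independence hypothesis (H3) or the weak normal cone hypothesis (H4).

Fix $\theta\in(0,1]$ and write $z=(x,\lambda)$. For $t>0$ the aggregate functions are

$$F_t(z)=\theta t\ln\sum_{i=1}^p\exp\frac{\lambda_if_i(x)}{\theta t},\qquad G_t(x)=\theta t\ln\sum_{j=1}^m\exp\frac{g_j(x)}{\theta t}.$$

They are $C^3$ jointly in $(z,t)$. Their gradients in $z$ and $x$ are the convex combinations

$$\nabla F_t=\sum_i\alpha_i\nabla_z\big(\lambda_if_i(x)\big),\qquad \nabla G_t=\sum_j\beta_j\nabla g_j(x),\tag{2.1}$$

with weights

$$\alpha_i=\exp\frac{\lambda_if_i(x)-F_t(z)}{\theta t},\qquad \beta_j=\exp\frac{g_j(x)-G_t(x)}{\theta t}.\tag{2.2}$$

In particular, $\nabla F_t$ and $\nabla G_t$ are bounded on bounded sets, uniformly in $t$.

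**Lemma 2.1.** For $0<t\le1$:

1. $F\le F_t\le F+\theta t\ln p$ and $G\le G_t\le G+\theta t\ln m$.
2. $\nabla G_t(x)^T(x-y)\ge G_t(x)-G_1(y)$ for all $x,y\in\mathbb R^n$.

*Proof.* A sum of $k$ positive terms lies between its largest term and $k$ times that term. This gives (1).

By Hölder's inequality, a sum of log-convex functions is log-convex. Hence $G_t$ is convex, and $\nabla G_t(x)^T(x-y)\ge G_t(x)-G_t(y)$. Also, $\exp G_t(y)$ is the $\ell^q$ norm of $(\exp g_j(y))_j$ with $q=1/(\theta t)$. This norm is nonincreasing in $q$, so $G_t(y)\le G_1(y)$. This gives (2). ∎

Besides the implicit function theorem, we use two textbook facts.

**Sard's theorem** [12]. The critical values of a $C^2$ map from an open subset of $\mathbb R^{N+1}$ to $\mathbb R^N$ form a null set.

**Classification of curves** [9, Appendix]. A connected one-dimensional $C^2$ submanifold of Euclidean space, possibly with boundary, is $C^2$-diffeomorphic to a circle or an interval. In particular, if it has exactly one boundary point, it is diffeomorphic to $[0,\infty)$. (The arclength proof in [9] applies unchanged in class $C^2$.)

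## III. Main Results

Replace $F,G$ in (1.1) by $F_t,G_t$. The KKT system of the smoothed problem, in the unknown $w=(x,\lambda,u,\xi,h)\in\mathbb R^{n+2p+2}$, is

$$K(w,t):=\begin{bmatrix}\nabla_xF_t+u\nabla G_t\\ \nabla_\lambda F_t-\xi-he\\ 1-e^T\lambda\\ uG_t(x)\\ \xi\circ\lambda\end{bmatrix}=0,\qquad \lambda,u,\xi\ge0,\quad G_t(x)\le0.\tag{3.1}$$

**Remark 3.1.** As in [6], the aim is to solve (3.1) in the limit $t\to0^+$. At $t=0$ the system has its usual nonsmooth meaning. That is, $F_0=F$, $G_0=G$, and the gradients are given by (2.1) for some probability vectors $\alpha,\beta$ supported on the indices that attain the maxima in $F$ and $G$. These are the generalized gradients of [13], so (3.1) at $t=0$ is the KKT system of (1.1).

The homotopy of [6], with starting point $w^0=(x^0,\lambda^0,u^0,\xi^0,0)$, is

$$H_{w^0}(w,t):=\begin{bmatrix}(1-t)(\nabla_xF_t+u\nabla G_t)+t(x-x^0)\\ (1-t)(\nabla_\lambda F_t-\xi)-he+t(\lambda-\lambda^0)\\ 1-e^T\lambda\\ uG_t(x)-tu^0G_1(x^0)\\ \xi\circ\lambda-t\,\xi^0\circ\lambda^0\end{bmatrix}=0.\tag{3.2}$$

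There, as here, $\theta$ is a constant chosen so that $G_1(x^0)<0$. Thus $w^0=(v^0,0)$ with

$$v^0\in U_\theta:=\{x:G_1(x)<0\}\times\Lambda^{++}\times\mathbb R_{++}\times\mathbb R^p_{++}.$$

By Lemma 2.1(1), any $x^0\in\Omega^0$ is admissible once $\theta\ln m<-G(x^0)$. The set $U_\theta$ is open in the affine space

$$A=\{v=(x,\lambda,u,\xi):e^T\lambda=1\},$$

and "almost all" refers to Lebesgue measure on $A$.

**Lemma 3.1.** For almost all $v^0\in U_\theta$, the set $H_{w^0}^{-1}(0)$ contains an embedded $C^2$ curve

$$\Gamma=\{(w(s),t(s)):0\le s<\infty\}\subset\mathbb R^{n+2p+2}\times(0,1]$$

that starts at $(w^0,1)$ and eventually stays outside each compact subset of $\mathbb R^{n+2p+2}\times(0,1]$.

*Proof.* Let $\Pi$ be the orthogonal projection of $\mathbb R^p$ onto $e^\perp$. Define the $C^2$ map $\Psi:A\times(0,\infty)\to A$ by

$$\Psi(v,t)=\Big(x+\tfrac{1-t}{t}(\nabla_xF_t+u\nabla G_t),\ \ \lambda+\tfrac{1-t}{t}\Pi(\nabla_\lambda F_t-\xi),\ \ \tfrac1t\,uG_t(x),\ \ \tfrac1t\,\xi\circ\lambda\Big).$$

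The third row of (3.2) says that $v\in A$. Split the second row along $e^\perp$ and $e$. Then, for $v\in A$ and $t>0$, equation (3.2) is equivalent to

$$\Psi(v,t)=\Psi(v^0,1),\qquad h=\hat h(v,t):=\tfrac{1-t}{p}\,e^T(\nabla_\lambda F_t-\xi).\tag{3.3}$$

The map $\Psi(v,1)=(x,\lambda,uG_1(x),\xi\circ\lambda)$ is a diffeomorphism of $U_\theta$ onto an open subset of $A$: it is inverted by dividing by $G_1(x)$ and by the $\lambda_i$. Diffeomorphisms preserve null sets. So, by Sard's theorem, $c=\Psi(v^0,1)$ is a regular value of $\Psi$ for almost all $v^0\in U_\theta$.

For such $v^0$, the level set $\Psi^{-1}(c)$ is a one-dimensional $C^2$ manifold. By the formula for $\Psi(v,1)$, it meets $t=1$ only at $(v^0,1)$. Near that point it is a graph over $t$, by the implicit function theorem. Its part in $t\le1$ therefore has exactly one boundary point. The component of this part containing $(v^0,1)$ is diffeomorphic to $[0,\infty)$. It is closed in $A\times(0,1]$, so the parameters at which it lies in a given compact subset of $A\times(0,1]$ form a compact set. Adjoining the coordinate $h=\hat h(v,t)$ gives $\Gamma$. ∎

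**Lemma 3.2.** The curve $\Gamma$ is bounded and lies in $\Omega^0\times\Lambda^{++}\times\mathbb R_{++}\times\mathbb R^p_{++}\times\mathbb R\times(0,1]$.

*Proof.* Put $\delta=-G_1(x^0)>0$. On $\Gamma$ we have

$$uG_t(x)=-t\delta u^0\ne0,\qquad \xi_i\lambda_i=t\xi^0_i\lambda^0_i\ne0.\tag{3.4}$$

Since $\Gamma$ is connected, each factor keeps its initial sign. Thus $u,\xi,\lambda>0$ and $G(x)\le G_t(x)<0$. So $z$ stays in the bounded set $\Omega^0\times\Lambda^{++}$. By (2.1), there is a constant $C$ with $|\nabla F_t^T(z-z^0)|\le C$ on $\Gamma$, where $z^0=(x^0,\lambda^0)$.

Apart from its starting point, $\Gamma$ lies in $t<1$. There, take the inner product of the first two rows of (3.2) with $z-z^0$. The term in $h$ vanishes because $e^T(\lambda-\lambda^0)=0$, and we obtain

$$u\nabla G_t^T(x-x^0)+\xi^T(\lambda^0-\lambda)=-\nabla F_t^T(z-z^0)-\tfrac{t}{1-t}\|z-z^0\|^2\le C.$$

By Lemma 2.1(2), the first term is at least $uG_t(x)+\delta u$. Substituting (3.4) gives

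$$\delta u+\xi^T\lambda^0\le C+t\big(\delta u^0+(\xi^0)^T\lambda^0\big).\tag{3.5}$$

Since $\delta>0$ and $\lambda^0>0$, this bounds $u$ and $\xi$. Then (3.3) bounds $h$. ∎

**Theorem 3.1 (convergence of the method).** Assume (A1) and (A2), and let $\theta\in(0,1]$ be any number with $U_\theta\neq\emptyset$. Then (3.1) has a solution at $t=0$. Moreover, for almost all $w^0\in U_\theta\times\{0\}$:

1. The set $H_{w^0}^{-1}(0)$ contains a bounded $C^2$ curve $\Gamma$ starting at $(w^0,1)$. Along it, $t\to0^+$ and $K(w,t)=O(t)$.
2. The limit set $T$ of $\Gamma$ as $t\to0^+$ is a nonempty subset of $\Omega\times\Lambda^+\times\mathbb R_+\times\mathbb R^p_+\times\mathbb R\times\{0\}$, and every point of $T$ solves (3.1).
3. If $\Gamma$ has finite length, it converges to an end point $(w^*,0)$, which solves (3.1).

In particular, for almost all $w^0\in\Omega^0\times\Lambda^{++}\times\mathbb R_{++}\times\mathbb R^p_{++}\times\{0\}$, statements (1)–(3) hold for every rational $\theta\in(0,1]$ with $G_1(x^0)<0$, and such $\theta$ exist.

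*Proof.* Take $\Gamma$ from Lemma 3.1. By Lemma 3.2, $w(s)$ stays in a closed ball $B$. For each $\varepsilon>0$ the curve eventually stays outside the compact set $B\times[\varepsilon,1]$, so $t(s)\to0$. Hence $T$ is nonempty, and by Lemma 3.2 it lies in the stated set. Comparing (3.1) with (3.2) shows that $K-H_{w^0}$ is $t$ times a vector that is bounded on $\Gamma$. This proves (1).

Now let $(w^k,t_k)\in\Gamma$ tend to $(w^*,0)$. Pass to a subsequence on which the weights (2.2) converge to probability vectors $\alpha^*,\beta^*$. By Lemma 2.1(1), $F_{t_k}(z^k)\to F(z^*)$ and $G_{t_k}(x^k)\to G(x^*)$. If an index does not attain the corresponding maximum at $z^*$, its exponent in (2.2) tends to $-\infty$, so its limiting weight is zero. Thus $\alpha^*,\beta^*$ are as in Remark 3.1. Letting $k\to\infty$ in $K(w^k,t_k)=O(t_k)$ gives (3.1) at $t=0$. This proves (2). It also proves that a solution exists, because $U_\theta$ has positive measure.

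A curve of finite length converges, and its end point belongs to $T$. This proves (3). The last assertion follows by discarding the countably many null sets that belong to rational $\theta$. ∎

**Remark 3.2.** If $U_\theta\ne\emptyset$, system (3.1) is also solvable for each fixed $t\in(0,1]$. By convexity, $\Omega$ is the closure of $\Omega^0$, so $F_t$ attains its minimum on the compact set $\{G_t\le0\}\times\Lambda^+$. The inequality constraints are convex and the equality constraint is affine. Any $v^0\in U_\theta$ supplies a Slater point, since $G_t(x^0)\le G_1(x^0)<0$ and $\lambda^0>0$. The minimizer is therefore a KKT point.

## IV. Tracing the Homotopy Path

The proof of Theorem 3.1 is complete. Predictor-corrector methods [14], including Algorithm 4.1 of [6], also require $DH_{w^0}$ to have full rank along the path. This follows from the level set description.

**Proposition 4.1.** Assume (A1) and (A2), and let $\Gamma$ be the curve constructed in Lemma 3.1. Then $DH_{w^0}$ has rank $n+2p+2$ on $\Gamma$. Parametrized by arclength, $\Gamma$ satisfies

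$$DH_{w^0}(w,t)\begin{pmatrix}\dot w\\ \dot t\end{pmatrix}=0,\qquad\|(\dot w,\dot t)\|=1,\qquad (w(0),t(0))=(w^0,1),\qquad\dot t(0)<0.$$

*Proof.* Let $(\dot v,\dot h,\dot t)$ lie in the kernel of $DH_{w^0}$ at a point of $\Gamma$. By the third row, $\dot v$ is tangent to $A$. For $v\in A$, the other four rows of $H_{w^0}$ equal

$$t(\Psi-c)+\big(0,\ (\hat h-h)e,\ 0,\ 0\big),$$

and the two summands lie in fixed orthogonal subspaces. Since $\Psi=c$ on $\Gamma$, we get $D\Psi(\dot v,\dot t)=0$ and $\dot h=D\hat h(\dot v,\dot t)$. As $c$ is a regular value, the kernel is one-dimensional, which gives the rank. The differential equation follows by differentiating (3.2). Finally, $\dot t(0)<0$ because $\Gamma$ begins as a graph over $t\le1$. ∎

**Example 4.1.** The test problem of [6] has quadratic objectives on $\mathbb R^3$ and the constraints

$$x_1+x_2+x_3\le3,\qquad 2x_1+2x_2+x_3\le4,\qquad x_1\le x_2,\qquad x_1,x_2,x_3\ge0.$$

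Four constraints are active at the origin, so their gradients are linearly dependent. Hypothesis (H3) therefore fails, and the theorem of [6] does not cover this problem. Assumptions (A1) and (A2) hold, so Theorem 3.1 above does cover it. For instance, $G(0.1,1,0.1)=-0.1$ and $(\ln6)/20<0.1$, so one may take $\theta=1/20$.

In conclusion, convergence of the method rests on the identity (3.3) and the inequality (3.5). Like Theorem 3.1 of [6], our theorem concerns KKT points, and it makes no claim that they are global minimizers of (1.1). The proof of (3.5) uses convexity of the constraints, so nonconvex constraints are not covered.
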